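# PRM: Global Masking without an Alignment Assumption for Federated Fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer freezing lowers the cost of federated fine-tuning by letting clients differentiate and upload only $s$ of the $B$ layers in a round. The convergence theorem of GMFL, like other analyses of masked training, assumes that the masks retain a fixed fraction of the gradient. Random masks avoid this assumption but multiply the round complexity by $B/s$. We introduce **Probe-and-Replay Masking (PRM)**, which finds good masks from masked observations alone.

Consider $L$-smooth nonconvex losses with initial gap $\Delta$, bounded heterogeneity, unbiased client sampling and per-round variance $V$. Over $T$ rounds, PRM brings the average squared gradient norm on the best $r\ge s$ layers, chosen anew at every iterate, down to
$$O\Big(\sqrt{\tfrac{rL\Delta V}{sT}}+\tfrac{\kappa BL\Delta}{sT}\Big).$$
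Here $\kappa$ measures rare noise spikes and is constant under bounded kurtosis. The leading term does not depend on $B$. For $r=s$, local steps are allowed at the cost of a lower-order term. In high dimension, we also determine the minimax rate, up to absolute constants, over all randomized algorithms that observe one masked stochastic gradient per round. PRM attains it, and without a bound on $\kappa$ no such algorithm beats the rate of random masks.

## 1 Introduction

Large language models are often adapted on data that cannot leave its owners. Federated fine-tuning with low-rank adapters (Hu et al., 2021) makes this feasible, but clients must still differentiate and upload every adapter in every round. GMFL (Anonymous) reduces both costs with a global mask that freezes the layers whose aggregated updates are smallest.

The main theorem of GMFL states that
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2=O\Big(\frac1{\rho_{\min}\sqrt T}+\frac{\bar\mu^2\zeta^2}{\rho_{\min}^2}\Big).\tag{1}$$
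Besides smoothness, bounded variance and a heterogeneity bound $\zeta$, it assumes bounded gradients, a heterogeneity suppression factor $\bar\mu<1$, and *gradient-mask alignment*:
$$\|M_t\odot\nabla F(\theta_t)\|^2\ge\rho_{\min}\|\nabla F(\theta_t)\|^2\quad\text{in every round.}$$

Alignment says that the server has already chosen a good mask. Making that choice is hard, because frozen layers are unobserved, active layers are noisy, and the important layers change during training. We show that, unless the noise is dominated by rare spikes, finding good masks costs only a constant factor and a lower-order term.

Our contributions are the following.

- We design **PRM**, a magnitude-based mask rule for federated averaging that never activates more than $s$ layers.
- We prove its convergence without alignment, bounded gradients or heterogeneity suppression (Theorem 1). We assume participation that is i.i.d. across rounds and, for a leading term free of $B$, a finite spike index $\kappa$. The coefficient $\rho_{\min}$ is replaced by the average alignment of the *best* mask at each iterate, and the error floor vanishes under unbiased sampling. With minibatch updates in place of local steps, the bound can be polynomially smaller than both the known bound for ideal masks and the one for random masks.
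- We prove a matching lower bound for randomized algorithms with one masked stochastic gradient per round, in high dimension (Theorem 2). There is no logarithmic gap, and the dependence on $\kappa$ is tight.

## 2 Related Work

### 2.1 Masked and Partial Training

The closest convergence result is that of Mohtashami et al. (2022). For SGD with supplied masks of alignment $\rho_{\min}$, their Theorem 1 gives the rate $\rho_{\min}^{-1}(\sqrt{L\Delta V/T}+L\Delta/T)$, without a floor or bounded gradients. Recent federated analyses also impose conditions of alignment type (Dabaja and El-Azouzi, 2026; Yuan et al., 2026). Uniformly random masks need no such condition, and standard arguments give them the leading term $\sqrt{BL\Delta V/(sT)}$ (Ghadimi and Lan, 2013; Dang and Lan, 2015). Greedy selection (Nutini et al., 2015) and error feedback (Stich et al., 2018) use the gradients of all layers, which freezing is meant to avoid.

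PRM observes active layers only. It recovers both of the above leading terms as special cases and improves on them in between.

### 2.2 Adaptive Selection and Lower Bounds

Bandit and explore-then-exploit rules have been used to select coordinates (Rakotomamonjy et al., 2015; Salehi et al., 2018; Leluc and Portier, 2022). Acharya et al. (2021) prove that adaptive selection helps on a structured convex problem. For language models, MISA (Liu et al., 2025) and GRASS (Tian et al., 2026) sample blocks by gradient magnitude, and GRASS begins with a probing phase.

Our selection rule borrows two ideas from bandits. One is the variance-aware optimistic score (Audibert et al., 2009). The other is that identifying good arms costs roughly the *sum* of their variances. This is known for bounded rewards (Lu et al., 2021) and for given sub-Gaussian parameters (Zhou and Tian, 2022). We need a fixed-budget version for vector observations with unknown variances.

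Our lower bound builds on the chain function and random embedding of Carmon et al. (2020), the Bernoulli oracle of Arjevani et al. (2023), and direct sums as in Fang et al. (2018). Huang et al. (2022) slow a chain by random sparsification. In our model the algorithm chooses the mask, so we hide each link in a random layer instead.

## 3 Motivation and Challenge

**Motivation.** Testing whether a layer with noise variance $v_b$ has squared gradient norm above $\lambda$ takes about $1+v_b/\lambda$ observations. The usual variance assumption bounds the sum of the $v_b$ by $V$. Testing all layers should therefore take about $B+V/\lambda$ observations, far fewer than the $BV/\lambda$ needed when all layers are treated alike.

**Challenge.** Three obstacles stand between this count and a convergence theorem.

1) The variances are unknown and depend on the model. The right threshold $\lambda$ is also unknown.

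2) The search has a fixed budget, and layers close to the threshold may consume all of it.

3) Training changes the gradient, so the outcome of a search becomes stale.

## 4 Proposed Method

### 4.1 Problem Formulation

We minimize $F=\sum_ip_iF_i$, a convex combination of finitely many client losses. A vector $x$ consists of layers $x_1,\dots,x_B$. A mask $M$ is a set of layers, and $M\odot x$ sets the other layers to zero. Every round must use a mask of size at most $s$, where $1\le s\le B$. We measure stationarity by the norm
$$\|x\|_{(r)}=\max_{|M|\le r}\|M\odot x\|,$$
which is the Euclidean norm when $r\ge B$.

In a round with model $\theta$ and mask $M$, the server draws participants $i_1,\dots,i_m$ with weights $w_j\ge0$ summing to one. Participant $j$ starts at $\theta_j^{(0)}=\theta$ and takes $k$ steps
$$\theta_j^{(e+1)}=\theta_j^{(e)}-\eta\,M\odot g_j^{(e)},$$
where $g_j^{(e)}$ is a stochastic gradient of $F_{i_j}$ at $\theta_j^{(e)}$. The server receives
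$$Q=\sum_jw_j\,\frac1k\sum_{e<k}M\odot g_j^{(e)}.\tag{2}$$

A *training round* replaces $\theta$ by $\theta-\gamma Q$. For $\gamma=\eta k$, this is the masked model averaging analyzed in GMFL. An *observation round* uses $\eta=0$ and leaves $\theta$ unchanged.

### 4.2 The Design of the PRM Module

PRM has two integer parameters $\ell,n\ge1$. Put $r=\ell s$ and $E=2\ell n$. Each period consists of three stages of $E$ rounds, and all statistics are reset between periods.

**Warm-up Stage.** Partition the layers into $\lceil B/s\rceil$ masks. Use each in $a=\lfloor E/\lceil B/s\rceil\rfloor$ observation rounds, leaving any remaining rounds idle. Let $Z_b$ be the mean squared norm of the $a$ observations of layer $b$.

**Probing Stage.** These are also observation rounds. Let $\bar G_{b,N}$ be the mean of the first $N$ observations of layer $b$ in this stage, and set
$$I_b(N)=\max\{\|\bar G_{b,N}\|^2,\ Z_b/N\}.\tag{3}$$
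The *score* of a layer is its smallest value of $I_b$ so far, or $+\infty$ before its first observation. A layer is *eligible* until it has been observed $n$ times in this stage. Each round activates the $s$ eligible layers with the highest scores, or all eligible layers if fewer remain. Ties are broken by index.

The term $Z_b/N$ keeps noisy layers under observation for longer, and ranking removes the need for a threshold (*Challenge 1*).

**Replay Stage.** Run $E$ training rounds. Each uses one of the $E$ probing masks, drawn uniformly and independently. A layer is thus trained as often, on average, as it was probed, so effort spent on borderline layers still yields descent (*Challenge 2*). The cap $n$ limits how far the model moves within a period (*Challenge 3*).

## 5 Theoretical Analysis

Assumptions 1–4 in Appendix B.1 require smoothness with initial gap at most $\Delta$, gradient variance at most $\sigma^2$, heterogeneity at most $\zeta$, and participation that is i.i.d. across rounds.

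Let $G(\theta)$ denote (2) with $\eta=0$ and no masking. Write $h=\mathbb EG$ and $v_b=\mathbb E\|G_b-h_b\|^2$. The bound involves four quantities.

- The **round variance** $V>0$ is any upper bound on
$$\sup_\theta\mathbb E\Big\|\sum_jw_j\nabla F_{i_j}(\theta)-h(\theta)\Big\|^2+\frac{\sigma^2}k\,\mathbb E\sum_jw_j^2.$$
In particular, $\sum_bv_b(\theta)\le V$.
- The **participation bias** is $\beta=\sup_\theta\|h(\theta)-\nabla F(\theta)\|_{(r)}\le\zeta$.
- The **local drift** is $\mathcal D=L^2\eta^2k^2(\zeta^2+\sigma^2/k)$.
- A **spike index** is any $\kappa\ge1$ such that
$$\mathbb E\min\{\|G_b(\theta)\|^2,\ \kappa v_b(\theta)\}\ge v_b(\theta)/2\quad\text{for all }\theta,b.\tag{4}$$
The value $\kappa=\infty$ means that no condition is imposed.

Gaussian noise allows $\kappa=3/2$, and finite datasets always allow a finite $\kappa$ (Appendix B.1). Throughout, $c$ and $C$ denote positive absolute constants.

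**Theorem 1 (Convergence of PRM).** *Let Assumptions 1–4 hold, and let $\ell\le\lceil B/s\rceil$ and $r=\ell s$. Take $\gamma=1/(16Ln)$, with $0\le\eta\le\gamma/k$ if $\ell=1$ and $\eta=0$ otherwise. If $rn\ge180\kappa B$ or $r\ge B$, then for every $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|_{(r)}^2\le C\Big(\frac{\ell nL\Delta}T+\frac Vn+\beta^2+\mathcal D\Big).\tag{5}$$
*For finite $\kappa$, the choice $n=\lceil\max\{180\kappa B/r,\sqrt{VT/(\ell L\Delta)}\}\rceil$ gives*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|_{(r)}^2\le C\Big(\sqrt{\frac rs\cdot\frac{L\Delta V}T}+\frac{\kappa B}s\cdot\frac{L\Delta}T+\beta^2+\mathcal D\Big).\tag{6}$$

Here $T$ counts the rounds of all three stages. Appendix B contains the proof.

To compare with (1), define
$$\rho_r=\frac{\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|_{(r)}^2}{\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2}\ \ge\ \min\{1,r/B\}.$$
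Dividing (6) by $\rho_r$ bounds the full gradient. If masks of size $s$ and alignment $\rho_{\min}$ merely *exist* along the iterates, then $\rho_s\ge\rho_{\min}$. They may be unknown and may change in every round.

For example, draw the $m$ participants independently from $p$ and weight them equally. Then $\beta=0$, and we may take $V=(\zeta^2+\sigma^2/k)/m$. With $\ell=1$ and plain model averaging, $\mathcal D=mV/(256n^2)\le mL\Delta/T$. Hence
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac C{\rho_s}\Bigg(\sqrt{\frac{L\Delta(\zeta^2+\sigma^2/k)}{mT}}+\Big(\frac{\kappa B}s+m\Big)\frac{L\Delta}T\Bigg).\tag{7}$$
Under biased participation the floor is $O(\beta^2/\rho_s)$, with one power of the alignment coefficient where (1) has two.

Taking $r>s$ can improve even on the bound for ideal masks. The table gives the factor that multiplies $\sqrt{L\Delta V/T}$ in each full-gradient bound, under unbiased sampling. Alignment coefficients refer to each method's own iterates.

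| Mask rule | Extra requirement | Factor |
|---|---|---|
| Supplied masks (Mohtashami et al., 2022) | alignment in every round | $1/\rho_{\min}$ |
| Uniformly random masks | none | $\sqrt{B/s}$ |
| PRM, any $r=\ell s$ | $\kappa<\infty$ if $r<B$ | $\sqrt{r/s}\,/\rho_r$ |

Suppose the gradient is spread evenly over $r$ layers that change over time. The three round complexities then scale as $(r/s)^2$ at best, $B/s$, and $r/s$. At $r=\sqrt{sB}$, PRM improves on both earlier bounds by a factor of order $\sqrt{B/s}$.

We next show that the rate is optimal. A *masked algorithm* is any randomized procedure that makes $T$ adaptive queries and then outputs a point $\hat\theta$. A query consists of an arbitrary point $\theta$ and a mask of size at most $s$. It returns a fresh sample of $M\odot G(\theta)$. An *instance* is an $L$-smooth $F$ with $F(0)-\inf F\le\Delta$, together with an unbiased $G$ of variance at most $V$ that satisfies (4). This is our setting with one client, $m=k=1$ and $\theta_0=0$.

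**Theorem 2 (Minimax Rate).** *Let $1\le s\le r\le B$, $L,\Delta,V>0$, $\kappa\in[3,\infty]$ and $T\ge1$. Put*
$$A=\frac{BL\Delta}{sT},\qquad\mathcal R=\min\Big\{L\Delta,\ \sqrt{\frac{rL\Delta V}{sT}}+A+\min\{\kappa A,\sqrt{AV}\}\Big\}.$$
*There are layer dimensions for which every masked algorithm has an instance with $\mathbb E\|\nabla F(\hat\theta)\|_{(r)}^2\ge c\mathcal R$. Conversely, in all dimensions, the error $C\mathcal R$ is achieved by $\theta_0$ or by a uniformly random iterate of suitably tuned PRM.*

Appendix C contains the proof.

For $\kappa=\infty$, the rate is that of random masks even when $r=s$. Some restriction on spikes is therefore necessary for a leading term free of $B$. The lower bound also applies to $m$ identical clients that make $k$ masked queries per round, on replacing $(T,V)$ by $(mkT,\sigma^2)$. So the part $\sqrt{rL\Delta\sigma^2/(smkT)}$ of the leading term cannot be improved by any use of local steps.

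## 6 Communication and Memory Cost

In every round, including warm-up, a client needs parameter gradients for at most $s$ layers and uploads only those layers. At most $s$ layers of the global model change per round. Clients keep no state between rounds. The server stores one running mean of the size of $\theta$, $O(B)$ scalars, and the masks of the current period.

## 7 Conclusion

Gradient-mask alignment can be replaced by a selection rule with a proven guarantee. For a fixed spike index, PRM controls the gradient on the best $s$ layers with the leading term of unmasked SGD. It controls the best $r$ layers at an extra factor of $\sqrt{r/s}$. In the masked oracle model, both this factor and the additive cost of the search are optimal.

## 8 Limitation

Our results concern PRM with SGD updates. They do not cover the original mask rule of GMFL or AdamW, and we report no experiments. Participation must be i.i.d. across rounds, and local steps are covered only for $r=s$. The parameter $r$ is chosen in advance. The constants are not optimized, and $\kappa$ can be large on a finite dataset. We do not claim that the dependence on $\zeta$ is optimal.

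## References

Acharya, Canonne, Mayekar, and Tyagi. 2021. Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979.

Anonymous. GMFL: Efficient global masking for federated LLM fine-tuning. ACL submission.

Arjevani, Carmon, Duchi, Foster, Srebro, and Woodworth. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*. arXiv:1912.02365.

Audibert, Munos, and Szepesvári. 2009. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*.

Carmon, Duchi, Hinder, and Sidford. 2020. Lower bounds for finding stationary points I. *Mathematical Programming*.

Dabaja and El-Azouzi. 2026. FedPLT: Scalable, resource-efficient, and heterogeneity-aware federated learning via partial layer training. arXiv:2605.02337.

Dang and Lan. 2015. Stochastic block mirror descent methods for nonsmooth and stochastic optimization. *SIAM Journal on Optimization*.

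Fang, Li, Lin, and Zhang. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.

Ghadimi and Lan. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*.

Graham. 1966. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*.

Hu et al. 2021. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685.

Huang, Chen, Yin, and Yuan. 2022. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*.

Leluc and Portier. 2022. SGD with coordinate sampling: Theory and practice. *JMLR*.

Liu, Deng, He, Wang, Yao, and Yuan. 2025. MISA: Memory-efficient LLMs optimization with module-wise importance sampling. arXiv:2511.00056.

Lu, Tao, and Zhang. 2021. Variance-dependent best arm identification. arXiv:2106.10417.

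Mohtashami, Jaggi, and Stich. 2022. Masked training of neural networks with partial gradients. *AISTATS*.

Nutini, Schmidt, Laradji, Friedlander, and Koepke. 2015. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. *ICML*.

Rakotomamonjy, Koço, and Ralaivola. 2015. Greedy methods, randomization approaches and multi-arm bandit algorithms for efficient sparsity-constrained optimization. arXiv:1508.06477.

Salehi, Thiran, and Celis. 2018. Coordinate descent with bandit sampling. *NeurIPS*.

Stich, Cordonnier, and Jaggi. 2018. Sparsified SGD with memory. *NeurIPS*.

Tian et al. 2026. GRASS: Gradient-based adaptive layer-wise importance sampling for memory-efficient large language model fine-tuning. arXiv:2604.07808.

Yuan, Yang, Guo, Richtárik, and Lin. 2026. SpecGradFilter: A spectral gradient filtering framework for taming federated heterogeneity. arXiv:2607.04189.

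Zhou and Tian. 2022. Approximate top-$m$ arm identification with heterogeneous reward variances. arXiv:2204.05245.

## A Design of the PRM Module

**Algorithm 1 (PRM).** Given $\theta_0,s,\ell,n,\gamma,\eta$, set $E=2\ell n$ and repeat:

1. Spend $E$ rounds on warm-up and compute $Z_1,\dots,Z_B$.
2. Set every count $N_b$ to $0$ and every score to $+\infty$.
3. For $q=1,\dots,E$:
   - Let $M^q$ hold the $s$ highest-scoring layers with $N_b<n$, or all of them if fewer remain.
   - Run an observation round with $M^q$.
   - For each $b\in M^q$, increment $N_b$, and lower the score to $I_b(N_b)$ if that is smaller.
4. Repeat $E$ times: draw $q$ uniformly from $\{1,\dots,E\}$ and run a training round with $M^q$.

## B Proof of Theorem 1

### B.1 Assumptions

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz, and $F(\theta_0)-\inf F\le\Delta$, where $L,\Delta>0$.

**Assumption 2 (Bounded Variance).** Each stochastic gradient uses fresh randomness, and its law depends only on the client and the point. It is unbiased and has variance at most $\sigma^2$.

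**Assumption 3 (Bounded Heterogeneity).** $\|\nabla F_i(\theta)-\nabla F(\theta)\|\le\zeta$ for all $i$ and $\theta$.

**Assumption 4 (Participation).** In each round, the list $(i_j,w_j)_{j\le m}$ is drawn from one fixed law, independently of the past and of the mask.

Assumption 4 allows the normalized weights of GMFL under any fixed sampling law. It makes $h$ a fixed convex combination of the $\nabla F_i$. So $h$ is $L$-Lipschitz and $\|\nabla F_i-h\|\le2\zeta$.

**Kurtosis controls the spike index.** Let $Y=\|G_b\|^2$ and $z=\mathbb EY\ge v_b>0$. Suppose that $\mathbb EY^2\le2\kappa z^2$. Then
$$\min\{Y,\kappa v_b\}\ge\frac{v_b}z\min\{Y,\kappa z\}\ge\frac{v_b}z\Big(Y-\frac{Y^2}{4\kappa z}\Big),$$
and taking expectations gives (4). If $v_b=0$, then (4) is trivial.

Any Gaussian vector, whatever its mean and covariance, has $\mathbb EY^2\le3z^2$. If the randomness of a round has finitely many outcomes, each of probability at least $q$, then $Y\le z/q$ and so $\mathbb EY^2\le z^2/q$.

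### B.2 Detailed Proof

**Quality of the probing masks.** Condition on the history before a period, and let $x$ be its starting model. Put $u_b=\|h_b(x)\|^2$ and $U=\|h(x)\|_{(r)}^2$. Let $N_b\le n$ be the number of probing masks that contain $b$, and set
$$X=\sum_bN_bu_b.$$

**Lemma 1.** *If $rn\ge180\kappa B$ or $r\ge B$, then $U\le C(\mathbb EX+V)/n$.*

*Proof.* We use a counting argument from list scheduling (Graham, 1966). A layer that ends with $N_b<n$ was always eligible and was passed over in more than $E-n\ge\ell n$ rounds. Each of those rounds activated $s$ layers. Therefore:

$(*)$ If $N_b<n$, then more than $rn$ activations went to layers whose score at the time was at least that of $b$.

If $r\ge B$, there are at most $Bn\le rn$ activations in total. So every $N_b$ equals $n$ and $X=nU$. From now on assume $rn\ge180\kappa B$ and $U>0$. Then $E\ge180\kappa\lceil B/s\rceil$, and so $a\ge\kappa$.

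For the analysis, extend the probing stage by infinitely many rounds at $x$ with all layers active. Each mask is chosen before the sample of its round is drawn. Hence the successive observations of any one layer are i.i.d. and independent of the warm-up. We use no independence between layers.

Write $\bar G_{b,N}=h_b(x)+S_N/N$, where $S_N$ is a centered random walk with step variance $v_b=v_b(x)$. Define
$$\lambda=\frac U{64r},\qquad\tau_b=\inf\{N\ge1:I_b(N)<\lambda\}.$$

*Step 1: if $u_b\ge32\lambda$, then $\Pr(\tau_b=\infty)\ge1/18$.*

Truncate each squared norm in $Z_b$ at $\kappa v_b$. By (4), the truncated average has mean $z\ge v_b/2$. Its variance is at most $\kappa v_bz/a\le2z^2$. Cantelli's inequality gives $\Pr(Z_b\ge v_b/4)\ge1/9$, which is also true when $v_b=0$. On this event, $I_b(N)\ge\lambda$ for all $N<N_0:=\lfloor v_b/(4\lambda)\rfloor+1$.

The sequence $S_N/N$ is a reverse martingale. Doob's maximal inequality gives
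$$\Pr\Big(\sup_{N\ge N_0}\|S_N/N\|^2>u_b/4\Big)\le\frac{4v_b}{N_0u_b}\le\frac{16\lambda}{u_b}\le\frac12.$$
Outside this event, $I_b(N)\ge u_b/4\ge\lambda$ for all $N\ge N_0$. The walk is independent of $Z_b$, so the claim follows.

*Step 2: if $u_b\le\lambda/4$, then $\mathbb E\tau_b\le5/2+18v_b/\lambda$.*

For $1\le N<\tau_b$, either $N\le Z_b/\lambda$ or $\|S_N\|\ge N\sqrt\lambda/2$. Let $\tau=\min\{\tau_b,K\}$ for an integer $K\ge1$. Then
$$\tau\le1+\frac{Z_b}\lambda+\frac2{\sqrt\lambda}\max_{N\le\tau}\|S_N\|.$$
This $\tau$ is a bounded stopping time for the filtration generated by $Z_b$ and the walk. Doob's $L^2$ inequality and Wald's identity give $\mathbb E\max_{N\le\tau}\|S_N\|^2\le4v_b\mathbb E\tau$. Since $\mathbb EZ_b=u_b+v_b$,
$$\mathbb E\tau\le\frac54+\frac{v_b}\lambda+4\sqrt{\frac{v_b\mathbb E\tau}\lambda}\le\frac54+\frac{9v_b}\lambda+\frac{\mathbb E\tau}2.$$
Rearrange and let $K\to\infty$.

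*Step 3: counting activations.*

Fix a set of at most $r$ layers whose $u_b$ sum to $U$. Call a member *safe* if $u_b\ge32\lambda$ and $\tau_b=\infty$. Let $Y\le U$ be the sum of $u_b$ over safe layers. The members with $u_b<32\lambda$ contribute at most $U/2$ to $U$, so Step 1 gives $\mathbb EY\ge U/36$.

Let $W$ be the sum of $\tau_b$ over all layers with $u_b\le\lambda/4$. At most $W$ activations go to these layers while their score is at least $\lambda$. By Step 2 and $B\le rn/180$,
$$\lambda\,\mathbb EW\le\frac{5B\lambda}2+18V\le\frac{nU}{64\cdot72}+18V.$$

If every safe layer has $N_b=n$, then $X\ge nY$. Otherwise, $(*)$ provides $rn$ activations at scores at least $\lambda$. All but at most $W$ of them go to layers with $u_b>\lambda/4$, so $X\ge\lambda(rn-W)/4$. In both cases $4X\ge nY/64-\lambda W$. Thus
$$4\,\mathbb EX\ge\frac{nU}{64\cdot72}-18V.\qquad\square$$

**Decomposing a training round.** Now condition also on the warm-up and probing stages. A replayed mask contains $b$ with probability $\pi_b=N_b/E$. Define $\|y\|_\pi^2=\sum_b\pi_b\|y_b\|^2$. Since $\pi_b\le1/(2\ell)$ and $\sum_b\ell\pi_b\le r$,
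$$\|y\|_\pi^2\le\frac{\|y\|^2}{2\ell},\qquad\|y\|_\pi^2\le\frac{\|y\|_{(r)}^2}\ell.\tag{8}$$

Consider one training round at $\theta$, and put $H=\|h(\theta)\|_\pi^2$. Write $Q=M\odot h(\theta)+\varepsilon+\delta$, where
$$\varepsilon=M\odot\Big[\sum_jw_j\nabla F_{i_j}(\theta)-h(\theta)+\sum_j\frac{w_j}k\sum_{e<k}\big(g_j^{(e)}-\nabla F_{i_j}(\theta_j^{(e)})\big)\Big],$$
$$\delta=M\odot\sum_j\frac{w_j}k\sum_{e<k}\big(\nabla F_{i_j}(\theta_j^{(e)})-\nabla F_{i_j}(\theta)\big).$$
We claim that
$$\mathbb E[\varepsilon\mid M]=0,\qquad\mathbb E\|\varepsilon\|^2\le\frac V\ell,\qquad\mathbb E\|\delta\|^2\le\frac H{32}+\frac{7\mathcal D}\ell.\tag{9}$$

If $\eta=0$, then $\delta=0$, and the bracket in $\varepsilon$ equals $G-h$, which is independent of $M$. So (9) follows from (8).

Otherwise $\ell=1$. Given $M$, the sampling error and the individual gradient errors are centered and mutually orthogonal. This proves the first two claims.

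For the third, condition on the mask and the participant list, and put $D_j=\max_{e\le k}(\mathbb E\|\theta_j^{(e)}-\theta\|^2)^{1/2}$. Minkowski's inequality gives
$$D_j\le\eta k\big(\|M\odot h(\theta)\|+2\zeta+LD_j+\sigma/\sqrt k\big).$$
Since $L\eta k\le1/16$, rearranging and applying Cauchy–Schwarz gives
$$D_j^2\le7\eta^2k^2\big(\|M\odot h(\theta)\|^2+\zeta^2+\sigma^2/k\big).$$
The conditional mean of $\|\delta\|^2$ is at most $L^2\sum_jw_jD_j^2$. Averaging completes the proof of (9).

**One-round descent.** Put $\Gamma=V/n+\beta^2+\mathcal D$. Young's inequality gives
$$\langle y+y',\,y+y''\rangle\ge\tfrac12\|y\|^2-\tfrac32\big(\|y'\|^2+\|y''\|^2\big).$$
Apply it with $y=M\odot h$, $y'=M\odot(\nabla F-h)$ and $y''=\delta$. By (8) and (9),
$$\mathbb E\langle\nabla F(\theta),Q\rangle\ge\frac H2-\frac{3\beta^2}{2\ell}-\frac32\mathbb E\|\delta\|^2,\qquad\mathbb E\|Q\|^2\le3\Big(H+\frac V\ell+\mathbb E\|\delta\|^2\Big).$$
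Smoothness and $L\gamma=1/(16n)$ now give
$$F(\theta)-\mathbb EF(\theta-\gamma Q)\ge\gamma\Big(\frac H4-\frac{14\Gamma}\ell\Big).$$

Let $\mathcal H$ be the sum of $\mathbb E\|h(\theta_t)\|_\pi^2$ over the $E$ training rounds, and let $x^+$ be the model at the end of the period. Summing over these rounds,
$$\mathcal H/n\le64L\big(F(x)-\mathbb EF(x^+)\big)+112\,\Gamma.\tag{10}$$

**Bounding the movement within a period.** Let $\pi\odot h$ have layers $\pi_bh_b$. Split each update as
$$Q=\pi\odot h+\big[M\odot h-\pi\odot h+\varepsilon\big]+\delta.$$
Sum each part over any initial segment of the replay stage. The second moments of the three sums are bounded as follows.

- The first is at most $E\mathcal H/(2\ell)=n\mathcal H$, by Cauchy–Schwarz and $\pi_b\le1/(2\ell)$.
- The second is at most $\mathcal H+EV/\ell=\mathcal H+2nV$, because its terms are martingale differences.
- The third vanishes unless $\ell=1$. In that case $E=2n$, and (9) bounds it by $n\mathcal H/16+28n^2\mathcal D$.

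Add these bounds and multiply by $3L^2\gamma^2=3/(256n^2)$. For every round $t$ of the period, we obtain
$$L^2\,\mathbb E\|\theta_t-x\|^2\le\mathcal H/n+\Gamma.\tag{11}$$
By (8), $\|h(x)\|_\pi^2\le2\|h(\theta_t)\|_\pi^2+L^2\|\theta_t-x\|^2/\ell$. Summing over the training rounds and using (11),
$$X=E\|h(x)\|_\pi^2\le4\mathcal H+2n\Gamma.\tag{12}$$

**Telescoping.** For every $t$ in the period,
$$\|\nabla F(\theta_t)\|_{(r)}^2\le3\big(U+L^2\|\theta_t-x\|^2+\beta^2\big).$$
Take full expectations. Lemma 1, (11) and (12) bound the right side by $C_1(\mathbb E\mathcal H/n+\Gamma)$ for an absolute constant $C_1$. By (10),
$$\mathbb E\|\nabla F(\theta_t)\|_{(r)}^2\le64C_1L\,\mathbb E[F(x)-F(x^+)]+113C_1\Gamma.$$

If $T>2E$, complete the last period, which gives at most $3T$ rounds. Each period has $3E$ rounds, and the expected decreases of $F$ sum to at most $\Delta$. The sum over all rounds is therefore at most $C(EL\Delta+T\Gamma)$, which proves (5).

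If $T\le2E$, the model has not moved. Then $\|\nabla F(\theta_0)\|^2\le2L\Delta\le4EL\Delta/T$ proves (5).

Finally, the stated choice of $n$ satisfies $V/n\le\sqrt{\ell L\Delta V/T}$ and
$$\ell n\le\frac{180\kappa B}s+\ell+\sqrt{\frac{\ell VT}{L\Delta}}.$$
Since $\ell\le2B/s$, (6) follows. $\square$

### B.3 Interpretation

PRM needs no knowledge of the individual variances $v_b$. It does not need $\kappa$ either once $T$ is large, because $n=\lceil\sqrt{VT/(\ell L\Delta)}\rceil$ then satisfies $rn\ge180\kappa B$.

The floor $\beta^2$ cannot be removed for general participation laws. Take two equally weighted clients with $F_1=L\|\theta\|^2/2$ and $F_2=F_1\pm2\beta\langle e,\theta\rangle$, where $e$ is a coordinate vector, and sample only the first. The observations do not depend on the sign. For one of the two signs, the expected squared gradient along $e$ at the output is at least $\beta^2$.

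## C Proof of Theorem 2

For the upper bound, take $\eta=0$, so that $\beta=\mathcal D=0$. Use the best of three options.

- For finite $\kappa$, (6) with $\ell=\lceil r/s\rceil$ gives $C(\sqrt{rL\Delta V/(sT)}+\kappa A)$.
- For any $\kappa$, (5) with $\ell=\lceil B/s\rceil$ and $n=\lceil\sqrt{VT/(\ell L\Delta)}\rceil$ gives $C(A+\sqrt{AV})$.
- The initial point gives $2L\Delta$.

The smallest of these is at most $C\mathcal R$. The rest of this appendix proves the lower bound, with its own local notation.

### C.1 Problem Setup

Let $\mathrm{prog}_\alpha(y)$ be the largest $i$ with $|y_i|>\alpha$, or $0$ if there is none.

**Lemma 2 (Carmon et al., 2020; see Arjevani et al., 2023, Lemma 2).** *For every $K\ge1$ there is a function $f:\mathbb R^K\to\mathbb R$ such that:*

1. *$f(0)-\inf f\le12K$;*
2. *$\nabla f$ is $152$-Lipschitz and $\|\nabla f\|_\infty\le23$;*
3. *$\partial_if(y)=0$ for $i>\mathrm{prog}_{1/2}(y)+1$;*
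4. *if $\mathrm{prog}_1(y)<K$, then $|\partial_if(y)|\ge1$ for $i=\mathrm{prog}_1(y)+1$.*

Fix positive integers $J\le r$ and $w$ with $Jw\le B$, and a probability $p\in(0,1]$. If $w>1$, we require $p=1$ or $3/(2\kappa)\le p\le1/2$. Set
$$K=\lceil2+8psT/(Jw)\rceil.$$

**The objective.** Layer $b$ consists of $K$ *slots* $x_{b,i}\in\mathbb R^d$ and one spare coordinate. Choose $J$ disjoint groups of $w$ layers. For each $j\le J$ and $i\le K$, the *link* $(j,i)$ has a layer $b_{ji}$, uniform in group $j$, and a uniform unit direction $e_{ji}\in\mathbb R^d$. All these choices are independent.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$. There is an absolute constant $C_0\ge1$ that bounds the gradient norm and the Hessian operator norm of $z\mapsto\chi(\|z\|)\langle e,z\rangle$, for every unit $e$ in every dimension. Define
$$y_{ji}(x)=\chi(\|x_{b_{ji},i}\|)\,\langle e_{ji},x_{b_{ji},i}\rangle,$$
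$$\tilde F(x)=\sum_{j\le J}f(y_j(x))+12C_0\sum_{b,i}(\|x_{b,i}\|-2)_+^2.$$
Distinct links use distinct slots. So $\tilde F$ is $L_0$-smooth with $L_0=152C_0^2+47C_0$. Also $\tilde F(0)-\inf\tilde F\le12JK$.

**The oracle.** Draw $\xi\sim\mathrm{Bernoulli}(p)$ and independent standard normal variables $\mathcal N_{ji}$. In the chain-rule expression for $\nabla\tilde F$, replace each coefficient $\partial_if(y_j)$ by
$$\omega_{ji}\big(\partial_if(y_j)+\nu\mathcal N_{ji}\big),\qquad\omega_{ji}=\begin{cases}1,&i\le\mathrm{prog}_{1/2}(y_j),\\ \xi/p,&i=\mathrm{prog}_{1/2}(y_j)+1,\\ 0,&\text{otherwise.}\end{cases}\tag{13}$$
The number $\nu>0$ is chosen below. The oracle is unbiased by Lemma 2(3), and each group contributes variance at most
$$v^*=C_0^2\big(23^2(1-p)+K\nu^2\big)/p.$$
If $w=1$, we also put an independent symmetric value $\pm\sqrt{v^*}$ in the spare coordinate of each of the $J$ chosen layers. In either case, the total variance is at most $2Jv^*$.

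We check (4). If $w=1$, every noisy layer has $\|G_b\|^2\ge v^*\ge v_b/2$, so (4) holds with index $1$.

If $w>1$, then $G_b$ is Gaussian given $\xi$, and each possible value of $\xi$ has probability at least $p$. Hence
$$\mathbb E\|G_b\|^4\le3\,\mathbb E\big[(\mathbb E[\|G_b\|^2\mid\xi])^2\big]\le\frac3p\big(\mathbb E\|G_b\|^2\big)^2.$$
Since $3/p\le2\kappa$, the kurtosis criterion of Appendix B.1 applies.

### C.2 Unfinished Chains Have Large Gradients

We claim that, for every $x$,
$$\|\nabla\tilde F(x)\|_{(r)}^2\ge\tfrac34\,\#\{j:|y_{jK}(x)|\le1\}.\tag{14}$$
For such a $j$, Lemma 2(4) gives an $i$ with $|y_{ji}|\le1$ and $|\partial_if(y_j)|\ge1$. Consider the gradient in the slot $z=x_{b_{ji},i}$.

- If $\|z\|\le2$, it equals $\partial_if(y_j)\,e_{ji}$ and has norm at least $1$.
- If $2<\|z\|\le3$, the penalty adds a multiple of $z$. Since $|\langle e_{ji},z\rangle|\le1$, the component orthogonal to $z$ has norm at least $\sqrt3/2$.
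- If $\|z\|>3$, its norm is at least $24C_0-23C_0\ge1$.

Different chains lie in different layers, and $J\le r$. This proves (14).

### C.3 Comparison with an Ideal Run

Fix an algorithm. Its *ideal run* keeps counters $q_j$, initially zero. Links $(j,i)$ with $i\le q_j$ are *found*, and link $(j,q_j+1)$ is *current* if $q_j<K$. Let $\bar y$ be $y$ with all unfound entries set to zero.

The ideal oracle computes the coefficients (13), including the $\omega_{ji}$, from $\bar y$ instead of $y$. It is otherwise unchanged. After the answer, each current link becomes found if $\xi=1$ and its layer was in the mask.

An ideal answer involves only links that are found by the end of its round. So while a link is unfound, its direction is independent of the queries and of the output. Since $\chi(\|z\|)\|z\|\le4$, every ideal query and the ideal output satisfy
$$\mathbb E\|y-\bar y\|^2\le16JK/d.\tag{15}$$

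We couple the real and ideal runs on the same instance. Suppose they agree before a query, and use the same $\xi$ and spare-coordinate values in both.

If $\|y-\bar y\|\le1/2$, the multipliers $\omega_{ji}$ agree. The Gaussian vectors $(\nabla f(y_j)+\nu\mathcal N_j)_j$ and $(\nabla f(\bar y_j)+\nu\mathcal N_j)_j$ are within total variation distance $152\|y-\bar y\|/\nu$. In all cases, then, the answers can be coupled to differ with probability at most $(2+152/\nu)\|y-\bar y\|$. By (15), the two runs separate with probability at most
$$4T(2+152/\nu)\sqrt{JK/d}.\tag{16}$$

### C.4 Counting the Found Links

In each round of the ideal run, charge the current link of chain $j$ with the number of active layers in group $j$. Call a link *cheap* if it is found with total charge at most $w/(2p)$.

Fix a link. Consider the auxiliary run in which its term is deleted from the ideal oracle and it is never found. This run is independent of the link's layer. It uses the same masks as the ideal run up to and including the round in which the link is found.

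In a round of the auxiliary run with charge $g$, the probability that $\xi=1$ and the link's layer is active is $pg/w$. Take a union bound over the rounds whose cumulative charge is at most $w/(2p)$. This gives
$$\Pr(\text{the link is cheap})\le\tfrac12\Pr(\text{the link becomes current}).$$

Let $\mathsf N$ be the number of links found after $T$ rounds. At most $\mathsf N+J$ links ever become current. The total charge is at most $sT$, so at most $2psT/w$ found links are not cheap. Thus $\mathbb E\mathsf N\le(\mathbb E\mathsf N+J)/2+2psT/w$, and
$$\mathbb E\mathsf N\le J+4psT/w\le JK/2.$$
In expectation, at least $J/2$ chains therefore have their last link unfound.

Now take $d$ large, depending only on $T,J,K,\nu$. By (15) and (16), the real output $\hat x$ has $|y_{jK}(\hat x)|\le1$ for at least $J/3$ chains in expectation. By (14),
$$\mathbb E\|\nabla\tilde F(\hat x)\|_{(r)}^2\ge J/4.\tag{17}$$
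This expectation includes the random links, so (17) also holds for some fixed choice of them.

### C.5 Scaling and Choice of Parameters

Put $\epsilon=c\min\{L\Delta/K,\ pV/(1-p)\}$, where the second entry is infinite if $p=1$. Let $\alpha=\sqrt{\epsilon/J}$ and
$$F(\theta)=\frac{L_0\alpha^2}L\,\tilde F\Big(\frac{L\theta}{L_0\alpha}\Big).$$
Multiply the oracle by $\alpha$, which preserves (4).

The function $F$ is $L$-smooth with gap at most $12L_0K\epsilon/L$, and the oracle has variance at most $2\epsilon v^*$. Choose the absolute constant $c$ small and then $\nu$ small, so that these are at most $\Delta$ and $V$. Choose $d$ last.

Let $A'=JwL\Delta/(sT)$. By (17) and $K\le3+8psT/(Jw)$, every algorithm has error at least
$$\frac\epsilon4\ge c\min\Big\{L\Delta,\ \frac{A'}p,\ \frac{pV}{1-p}\Big\}.$$
We apply this in three ways.

1. Take $J=r$, $w=1$ and $p=\min\{1,\sqrt{A'/V}\}$. The error is at least $c\min\{L\Delta,\sqrt{rL\Delta V/(sT)}\}$.
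2. Take $J=1$, $w=B$ and $p=1$. The error is at least $c\min\{L\Delta,A\}$.
3. If $A\le V/4$, take $J=1$, $w=B$ and $p=\max\{3/(2\kappa),\sqrt{A/V}\}\le1/2$. The error is at least $c\min\{L\Delta,\kappa A,\sqrt{AV}\}$. If $A>V/4$, then $\sqrt{AV}<2A$, and the same bound follows from the second choice.

The largest of these three bounds is at least $c\mathcal R$. Which one is largest depends only on the parameters of the theorem, so the layer dimensions can be fixed before the algorithm. $\square$
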